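# Quadratic convergence to extremal fixed points of analytic, strongly increasing maps, without uniqueness or nondegeneracy

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

We construct a monotone Newton-type iteration which converges quadratically to the minimal (or maximal) solution of $u=T(u)$ between a lower and an upper solution. The map $T$ is assumed to be analytic and strongly increasing, in a quantitative sense which covers semilinear elliptic problems. It need not be convex, the equation may have several solutions, and the linearization at the limit may be singular.

The successive approximations of a compact increasing map, started at a lower solution, converge to the minimal solution [2]. They can be very slow. Put $F=T-I$. If $F(u)=u^2$ near $0$, the error decays like $1/n$, and Newton's method only halves it at each step. If $F(u)=u^2+\varepsilon$ near $0$, successive approximations spend about $\varepsilon^{-1/2}$ steps near a point which is not a solution, and Newton's method loses its monotonicity. Both situations occur at the turning points of a branch of solutions.

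Monotone iterations with quadratic convergence were obtained for convex maps in [14, 17]. They were extended in the theory of generalized quasilinearization [11] and of accelerated monotone iterations [15]. Buică and Precup [5] gave an abstract version which does not require differentiability. Their sequences converge to the two extremal solutions, but their quadratic estimate [5, Theorem 2.2] assumes that these solutions coincide and that the linear approximation is invertible there. The question is therefore whether quadratic convergence survives when there are several solutions, or when the extremal one is degenerate.

Partial answers exist in other settings. For polynomial systems with nonnegative coefficients, Newton's method converges to the minimal solution at least linearly, even in the singular case [7]. At an isolated zero of corank one of a polynomial system, quadratic convergence can be restored locally [12]. Renegar [16] obtained a worst-case bound of order $\log\log(1/\varepsilon)$ for polynomial systems with finitely many zeros, with a constant which is exponential in the number of unknowns. For general increasing maps, computing the minimal fixed point is NP-hard already in dimension one [8].

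Our hypotheses (H1)–(H3) below involve a single constant $M$. It controls the size of the order interval, the strictness of the initial lower solution, the positivity of $T'$, and the derivatives of $T$. For analytic $T$ we obtain an increasing sequence of lower solutions $\alpha_n$, all below the minimal solution $u_*$, with the following properties (Theorem 2.2).

- Each step uses one derivative $F'(\alpha_n)$ and at most $C$ values of $F$ and linear equations.
- The sequence converges quadratically to $u_*$.
- All but $C\log\log(1/\varepsilon)$ of the iterates satisfy $\|F(\alpha_n)\|\le\varepsilon$.

Here $C$ depends on $M$ alone. In particular, it depends neither on the dimension nor on a condition number, and it remains bounded at turning points.

For maps of class $C^k$, $k\ge3$, the same scheme reaches the residual $\varepsilon$ in $O(\varepsilon^{-1/k})$ steps, and it converges quadratically if the multiplicity of $u_*$ is less than $k/2$ (Theorem 2.1). Both orders in $\varepsilon$ are optimal for deterministic methods (Theorem 2.3). Unlike [5], we need smoothness, and Theorem 2.3 shows that no finite amount of it can replace analyticity. Our constants are very large, and no claim is made about practical efficiency.

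The proof rests on two facts. First, at every approximate solution lying below $u_*$, one fixed rank-one correction makes the linearization uniformly invertible. Second, the scalar equation which remains has multiplicity bounded in terms of $M$. Several of the tools are borrowed. The rank-one correction is Nummelin's splitting [13], and the scalar equation is a characteristic in the sense of Angeli and Sontag [3]. Analytic continuation along ordered arcs of fixed points was used qualitatively in [10]. The rule by which we square a radius, or take its square root, comes from Abbott's root refinement [1].

## 2 Main results

Lemmas 2.1–2.3 reduce the problem to a scalar equation. Lemma 2.4 shows that the iteration is monotone, and Theorem 2.1 treats its convergence for maps of class $C^k$. Lemma 2.5 bounds the multiplicity and leads to the main result, Theorem 2.2. Theorem 2.3 contains the lower bounds, and Corollary 2.1 is an application to the Dirichlet problem.

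Let $X$ be an ordered Banach space with an order unit $e$ and the norm
$$\|u\|=\min\{t\ge0:\ -te\le u\le te\}.$$
Up to an equivalent norm, this is any ordered Banach space with a solid normal cone. Let $\ell$ be a positive linear functional with $\ell(e)=1$, so that $|\ell(u)|\le\|u\|$. Fix $M\ge4$ and put $\gamma=1/M$. Let $T$ be a $C^1$ map with values in $X$, defined on an open set containing $D=[\alpha_0,\beta_0+\gamma e]$, and let $F=T-I$. We use the following hypotheses.

**(H1)** $\alpha_0\le\beta_0\le\alpha_0+Me$, $\ F(\alpha_0)\ge\gamma e$ and $F(\beta_0)\le0$.

**(H2)** For all $u\in D$ and $w\ge0$,
$$T'(u)w\ge\gamma\,\ell(w)\,e,\qquad \|T'(u)w\|\le(1-\gamma)\|w\|+M\ell(w).$$

**(H3)$_k$** $T$ is of class $C^k$, and $\|T^{(j)}(u)\|\le j!\,M^j$ for $u\in D$ and $1\le j\le k$.

We write **(H3)** when (H3)$_k$ holds for every $k$. This is our analyticity assumption. The first inequality in (H2) expresses strong positivity, and the second takes the place of compactness. They allow $T'(u)$ to have spectral radius greater than one.

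Hypotheses (H1) and (H2) are in force throughout. We put
$$\sigma(u)=\gamma\,\ell(u-\alpha_0),\qquad S(u)=T(u)-\sigma(u)e.$$
Integrating (H2), we obtain for $u\le v$ in $D$
$$0\le S(v)-S(u)\le T(v)-T(u),\qquad \|T(v)-T(u)\|\le(1-\gamma)\|v-u\|+M\ell(v-u),\tag{1}$$
and consequently
$$\|v-u\|\le M^2\ell(v-u)+M\|F(v)-F(u)\|.\tag{2}$$

**Lemma 2.1** *(i) For $0\le\varepsilon\le\gamma$ the equation $F(u)=\varepsilon e$ has a minimal solution $u_\varepsilon$ in $D$. Moreover, $u_\varepsilon\le v$ for every $v\in D$ with $F(v)\le\varepsilon e$.*

*(ii) Let $u_*$ be the minimal solution of $F(u)=0$, and $s_*=\sigma(u_*)$. Then $\gamma^2\le s_*\le1$. For $0\le s\le s_*$ the equation $u=S(u)+se$ has a minimal solution $U(s)$ in $D$. With $\varphi(s)=\sigma(U(s))-s$ we have*
$$F(U(s))=\varphi(s)e,\qquad U(s)+(s_*-s)e\le u_*,\qquad \varphi(s)\le s_*-s,\tag{3}$$
$$\varphi(0)\ge\gamma^2,\qquad \varphi>0\ \text{ on }[0,s_*),\qquad\varphi(s_*)=0.\tag{4}$$

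**Proof.** Let $P$ be $T$ or $S$ plus a constant. Suppose that $\alpha_0\le P(\alpha_0)$ and that $P(v)\le v$ for some $v\in D$. The iterates $P^n(\alpha_0)$ increase and stay below every such $v$. By (1), their increments $d_n$ satisfy
$$\|d_{n+1}\|\le(1-\gamma)\|d_n\|+M\ell(d_n),\qquad \sum\ell(d_n)<\infty.$$
Hence $\sum\|d_n\|<\infty$, and the iterates converge to the minimal fixed point of $P$. Taking $P=T-\varepsilon e$ and $v=\beta_0$ proves (i).

The bounds on $s_*$ follow from $\alpha_0+\gamma e\le T(\alpha_0)\le u_*\le\beta_0$. Taking $P=S+se$ and $v=u_*$, we obtain $U(s)\le u_*$. Then
$$U(s)\le S(u_*)+se=u_*-(s_*-s)e,$$
and (3) follows. Also $U(0)\ge T(\alpha_0)$, so $\varphi(0)\ge\gamma^2$. If $\varphi(s)\le0$, then (i) gives $U(s)=u_*$, whence $\varphi(s)=s_*-s$ and $s=s_*$. Together with (3), this proves (4). □

The function $\varphi$ need not be continuous. We shall see that it is smooth wherever it is small. Put
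$$K=M+2M^3,\qquad \delta=\frac1{200K^2M^5},\qquad \mathcal N=\{a:\ \alpha_0\le a\le u_*,\ \|F(a)\|\le\delta\},$$
and define the corrected linearization
$$\Gamma(a)z=z-S'(a)z=-F'(a)z+\gamma\,\ell(z)\,e .$$

**Lemma 2.2** *Assume (H3)$_2$ and let $a\in\mathcal N$. Then $D$ contains the closed ball of centre $a$ and radius $\gamma/2$. The operator $\Gamma(a)$ has a positive inverse, and $\|\Gamma(a)^{-1}\|\le K$.*

**Proof.** We have $\beta_0\ge a=T(a)-F(a)\ge\alpha_0+(\gamma-\delta)e$, which gives the first assertion.

Let $Q=S'(a)$, a positive operator, and define $w_0=0$, $w_{j+1}=e+Qw_j$. This sequence is increasing. We prove by induction that $\|w_j\|\le K$.

Assume this for some $j$, and suppose that $\ell(w_j)\ge2M$. Then $w_j\ge e$ and
$$F'(a)w_j=(w_{j+1}-w_j)-e+\gamma\,\ell(w_j)e\ge e.$$
For $t=1/(2M^2K^2)$ the point $a-tw_j$ belongs to $D$, and Taylor's formula gives
$$F(a-tw_j)\le(\delta-t+M^2K^2t^2)e=(\delta-t/2)e\le0.$$
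Lemma 2.1 (i) now yields $u_*\le a-tw_j\le u_*-te$, which is impossible. Thus $\ell(w_j)<2M$, and by (H2)
$$\|w_{j+1}\|\le1+(1-\gamma)K+2M^2=K.$$
This completes the induction.

Choose an integer $J\ge2K$ and let $w$ be the mean of $w_0,\dots,w_{J-1}$. Since $(I-Q)w_j=e-Q^je$, we have $(I-Q)w=e-w_J/J\ge e/2$. Therefore $e/2\le w\le Ke$ and $Qw\le(1-\frac1{2K})w$, so the spectral radius of $Q$ is less than one. Hence $\Gamma(a)^{-1}=\sum Q^j$ is positive, and its norm is $\|\Gamma(a)^{-1}e\|=\lim\|w_j\|\le K$. □

For $a\in\mathcal N$ and a real number $t$, we consider the simplified Newton process
$$z_0=0,\qquad \Gamma(a)(z_{i+1}-z_i)=F(a+z_i)+\big(t-\gamma\,\ell(z_i)\big)e.\tag{5}$$

**Lemma 2.3** *Assume (H3)$_k$ with $k\ge2$, and let $a\in\mathcal N$. For $|t|\le\delta$ the process (5) converges to an element $z(t)$. Put $\psi(t)=\gamma\,\ell(z(t))-t$.*

*(i) If $\|F(a)\|\le r$ and $|t|\le r$, where $r\le\delta$, then*
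$$\|z(t)\|\le4Kr,\qquad|\psi(t)|\le5Kr,\qquad\|z_i-z(t)\|\le4Kr\,(8K^2M^2r)^i .$$

*(ii) If $s=\sigma(a)+t$ belongs to $[0,s_*]$, then $a+z(t)=U(s)$ and $\psi(t)=\varphi(s)$.*

*(iii) If $F(a)\ge0$ and $t\ge0$, then $z(t)\ge F(a)+te$.*

*(iv) The map $z$ is of class $C^k$, with derivatives bounded in terms of $M$ and $k$. Under (H3), $\psi$ extends holomorphically to the disc $|t|<\delta$, and $|\psi|\le1$ there.*

**Proof.** Let $R(z)=T(a+z)-T(a)-T'(a)z$. Then (5) reads $z_{i+1}=\Psi_t(z_i)$, where
$$\Psi_t(z)=\Gamma(a)^{-1}\big(F(a)+te+R(z)\big).$$
For $\|z\|\le\gamma/2$ we have $\|\Psi_t'(z)\|\le2KM^2\|z\|$. So $\Psi_t$ has Lipschitz constant $1/2$ on the ball $B$ given by $\|z\|\le1/(4KM^2)$, and it has at most one fixed point there. In case (i), $\|\Psi_t(0)\|\le2Kr$. Hence $\Psi_t$ maps the ball of radius $4Kr$ into itself, with Lipschitz constant $8K^2M^2r$. This proves the convergence and (i).

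(ii) The equation $z=\Psi_t(z)$ is equivalent to $a+z=S(a+z)+se$. By minimality, $d=a+z(t)-U(s)\ge0$. Since $\varphi(s)\ge0$,
$$\gamma\,\ell(d)=\psi(t)-\varphi(s)\le5K\delta .$$
As $d=S(a+z(t))-S(U(s))$, relation (1) gives $\|d\|\le M^2\ell(d)\le5KM^3\delta$. Therefore $\|U(s)-a\|\le9KM^3\delta$. So $U(s)-a$ is a fixed point of $\Psi_t$ in $B$, and it equals $z(t)$.

(iii) Write $z=z(t)$. Then $z=F(a)+te+\bar Qz$, where $\bar Q=\int_0^1S'(a+\theta z)\,d\theta$ is positive and $\|\bar Q-S'(a)\|\le M^2\|z\|\le1/(4K)$. For $w=\Gamma(a)^{-1}e$ we have $e\le w\le Ke$ and $\bar Qw\le w-\frac34e$. So $\bar Q$ has spectral radius less than one, and
$$z=\sum_{j\ge0}\bar Q^j(F(a)+te)\ge F(a)+te.$$

(iv) The first assertion follows from the implicit function theorem and repeated differentiation of $z=\Psi_t(z)$, because $\|(I-\Psi_t'(z))^{-1}\|\le2$.

Under (H3), $R$ is the sum of its Taylor series for $\|z\|\le\gamma/2$. Give the complexification of $X$ the norm $\|x+iy\|=\max_\theta\|x\cos\theta+y\sin\theta\|$. Linear maps extend to it with the same norm, and the norm of a $j$-linear map increases at most by the factor $2^j$. So $R$ extends holomorphically to $\|z\|\le1/(4M)$, with
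$$\|R'(z)\|\le\sum_{j\ge2}j(2M)^j\|z\|^{j-1}\le24M^2\|z\|.$$
For complex $t$ with $|t|<\delta$, the map $\Psi_t$ thus sends the complex ball of radius $4K\delta$ into itself, with Lipschitz constant $1/2$. The iterates are holomorphic in $t$ and converge uniformly, and $|\psi|\le5K\delta\le1$. □

Applied at $a=u_*$, the lemma shows that $\varphi$ is of class $C^k$ near $s_*$. We call the order of its zero at $s_*$ the *multiplicity* of $u_*$. By (3) we have $F'(u_*)U'(s_*)=\varphi'(s_*)e$ and $U'(s_*)\ge e$. So the multiplicity is one when $F'(u_*)$ is injective.

We now define the iteration. Fix $k\ge3$ and assume (H3)$_k$. Suppose that $a\in\mathcal N$ and $\|F(a)\|\le r\le\delta$. For each of the $k$ nodes $t=jr/(k-1)$, $0\le j\le k-1$, perform $k-1$ steps of (5). Let $V_{a,r}$ be the $X$-valued polynomial of degree less than $k$ which interpolates the results. The Lebesgue constant of these nodes depends only on $k$. Hence Lemma 2.3 (i), (iv) and the usual interpolation error bound give
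$$\|V_{a,r}(t)-z(t)\|\le C_1r^k\qquad(0\le t\le r),\tag{6}$$
where $C_1=C_1(M,k)\ge1$. Put $A=24M(M+1)C_1$ and choose
$$0<r_0\le\min\{\delta,1/A\}.\tag{7}$$
Given $\alpha_n$ and a radius $r_n\le r_0$, put $\tau_n=Ar_n^k$, and note that $\tau_n\le r_n^2$. Step $n$ has one of three types.

**(a)** If $\|F(\alpha_n)\|>r_n$, set $\alpha_{n+1}=T(\alpha_n)-\frac13\tau_0e$.

**(b)** If $\|F(\alpha_n)\|\le\tau_n$, set $\alpha_{n+1}=\alpha_n$.

**(c)** Otherwise, form $V=V_{\alpha_n,r_n}$ and the real polynomial $p(t)=\gamma\,\ell(V(t))-t$. Let $t_n$ be the least $t\in[0,r_n]$ with $p(t)\le\gamma\tau_n/4$, or $t_n=r_n$ if there is none. Set $\alpha_{n+1}=\alpha_n+V(t_n)$.

We call step $n$ a *success* if $\|F(\alpha_{n+1})\|\le\tau_n$, and a *failure* otherwise. The radius is updated by
$$r_{n+1}=r_n^2\ \text{ after a success},\qquad r_{n+1}=\min\{\sqrt{r_n},\,r_0\}\ \text{ after a failure}.\tag{8}$$
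Thus $r_n=r_0^{2^j}$ for an integer $j\ge0$, which we call the *level* of the step. A step needs at most $k^2$ values of $F$ and at most $k^2$ linear equations, all with the operator $\Gamma(\alpha_n)$. No higher derivative of $F$ is evaluated.

**Lemma 2.4** *Assume (H3)$_k$ with $k\ge3$, and (7). Then the iteration is well defined, and for all $n$*
$$\alpha_0\le\alpha_n\le u_*,\qquad F(\alpha_n)\ne0,\qquad F(\alpha_n)\ge\tfrac13\min\{\tau_0,\|F(\alpha_n)\|\}\,e,\tag{9}$$
$$\|F(\alpha_n)\|\le r_n\quad\text{if } r_n<r_0.\tag{10}$$
*The sequence $(\alpha_n)$ is increasing, and it has the following properties.*

*(i) After a failure of type (c), $\alpha_{n+1}\ge\alpha_n+r_ne$. Every failure of positive level has this type.*

*(ii) After a success, $\varphi(\sigma(\alpha_{n+1}))\le5K\tau_n$.*

*(iii) There are at most $C_2/r_0$ failures of level zero, where $C_2=C_2(M)$.*

**Proof.** For $n=0$, relations (9) and (10) follow from (H1). Assume them for $n$. If step $n$ is a success, (10) for $n+1$ follows from $\tau_n\le r_n^2$. This settles type (b), which is always a success.

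In a step of type (a) we have $r_n=r_0$ by (10), and $F(\alpha_n)\ge\frac13\tau_0e$ by (9). Hence $\alpha_n\le\alpha_{n+1}\le T(u_*)=u_*$, and
$$F(\alpha_{n+1})=T(\alpha_{n+1})-T(\alpha_n)+\tfrac13\tau_0e\ge\tfrac13\tau_0e.$$
After a failure of this type, $r_{n+1}=r_0$.

Consider a step of type (c). Then $\alpha_n\in\mathcal N$ and $F(\alpha_n)\ge\frac13\tau_ne$. Apply Lemma 2.3 at $a=\alpha_n$. By part (iii) of that lemma,
$$z(t)\ge(t+\tau_n/3)e\quad(0\le t\le r_n),\qquad\psi(0)\ge\gamma\tau_n/3.\tag{11}$$
By (6), both $\|V-z\|$ and $|p-\psi|$ are at most $\gamma\tau_n/(24(M+1))$ on $[0,r_n]$. Hence $p(0)>\gamma\tau_n/4$, and $\psi\ge\frac5{24}\gamma\tau_n$ on $[0,t_n]$.

Put $s=\sigma(\alpha_n)+t_n$. If we had $s\ge s_*$, Lemma 2.3 (ii) would give a zero of $\psi$ at $s_*-\sigma(\alpha_n)\in[0,t_n]$. Therefore $s<s_*$, and
$$\varphi(s)=\psi(t_n)\ge\tfrac5{24}\gamma\tau_n,\qquad\|\alpha_{n+1}-U(s)\|\le\frac{\varphi(s)}{5(M+1)}.\tag{12}$$
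From (11), (12) and (3) we obtain
$$\alpha_n+t_ne\le\alpha_{n+1}\le U(s)+\varphi(s)e\le u_* .$$
Since $F$ has Lipschitz constant $M+1$ on $D$, we also have
$$\tfrac45\varphi(s)e\le F(\alpha_{n+1})\le\tfrac65\varphi(s)e.\tag{13}$$
This proves (9) for $n+1$.

If $t_n<r_n$, then $p(t_n)=\gamma\tau_n/4$, and by (13) the step is a success. So a failure has $t_n=r_n$, which proves (i). In this case, (13) and Lemma 2.3 (i) give
$$\|F(\alpha_{n+1})\|\le6Kr_n\le\sqrt{r_n},\tag{14}$$
and (10) holds for $n+1$. The induction is complete.

Assertion (ii) follows from Lemma 2.3 (i), (ii) with $a=\alpha_{n+1}$, $t=0$ and $r=\tau_n$.

To prove (iii), put $d_n=\alpha_{n+1}-\alpha_n$, so that $\sum\ell(d_n)\le M$. By (i), there are at most $M/r_0$ failures of type (c) and level zero. Within a run of consecutive steps of type (a), relation (1) gives
$$\|d_{n+1}\|\le(1-\gamma)\|d_n\|+M\ell(d_n).$$
A maximal run begins either at $n=0$, where $\|d_0\|\le M$, or just after a failure of type (c). In the second case, (14) and (i) give $\|d_n\|\le\|F(\alpha_n)\|\le6K\ell(d_{n-1})$. Summing over all steps of type (a), we get
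$$\gamma\sum\|d_n\|\le M+6KM+M^2.$$
Each term in this sum is at least $r_0/2$, and (iii) follows. □

**Theorem 2.1** *Assume (H1), (H2), (H3)$_k$ with $k\ge3$, and (7).*

*(i) The $\alpha_n$ form an increasing sequence of lower solutions which converges to $u_*$.*

*(ii) If the multiplicity of $u_*$ is less than $k/2$, in particular if $F'(u_*)$ is injective, then*
$$\|u_*-\alpha_{n+1}\|\le c_T\|u_*-\alpha_n\|^2\qquad(n\ge0),\tag{15}$$
*where $c_T$ may depend on the problem and on the parameters, but not on $n$.*

*(iii) Let $\varepsilon>0$ be so small that $r_0=(\varepsilon/A)^{1/k}$ satisfies (7). With this choice, $\|F(\alpha_n)\|\le\varepsilon$ for some $n\le C\varepsilon^{-1/k}$, where $C=C(M,k)$.*

**Proof.** (i) By Lemma 2.4 (i) and (iii), each level has finitely many failures. Between two successes of level $j$ there is a failure of level $j+1$. So each level has finitely many steps, and $r_n\to0$. By (10), $F(\alpha_n)\to0$. By (2), $(\alpha_n)$ is a Cauchy sequence. Its limit is a solution in $[\alpha_0,u_*]$, and therefore equals $u_*$.

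(ii) Let $m$ be the multiplicity. We write $x\asymp y$ when $x/y$ stays between two positive constants, which may depend on $T$. By (3) and Lemma 2.3 at $a=u_*$, for $s$ near $s_*$ we have
$$\varphi(s)\asymp(s_*-s)^m,\qquad\varphi(s)\le s_*-s\le\|u_*-U(s)\|\le4K(s_*-s).\tag{16}$$
Suppose that $n$ is large and step $n$ is a success. Since $\sigma(\alpha_{n+1})\to s_*$, Lemma 2.4 (ii) gives
$$s_*-\sigma(\alpha_{n+1})=O(r_n^{k/m}).$$
As $k>2m$, this is less than $\gamma r_n^2=\gamma r_{n+1}$. By Lemma 2.4 (i), step $n+1$ cannot then be a failure. There are infinitely many successes, because $r_n\to0$. Hence all late steps are successes.

Since $F(\alpha_n)\neq0$ and $\tau_n\to0$, infinitely many of them have type (c). After such a step, (12) and (13) give $\|F(\alpha_{n+1})\|\ge\gamma\tau_n/6>\tau_{n+1}$. So all late steps have type (c).

For these steps, (12) and (13) show that $\varphi(s)\asymp\tau_n$. Using (12) and (16), we conclude that
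$$\|u_*-\alpha_{n+1}\|\asymp\|u_*-U(s)\|\asymp r_n^{k/m}.$$
Since $r_{n+1}=r_n^2$, this gives (15) for large $n$. The remaining indices are covered by enlarging $c_T$, because $\alpha_n\ne u_*$.

(iii) All steps before the first success are failures of level zero. The assertion follows from Lemma 2.4 (iii), since $\tau_0=\varepsilon$. □

For analytic maps the multiplicity is bounded in advance. The reason is that, if $\varphi$ were very flat and very small at some point, its smallness would propagate back to $s=0$, contrary to (4).

**Lemma 2.5** *Assume (H3). There are integers $\nu,N\ge1$ and a number $c>0$, depending only on $M$, with the following properties.*

*(i) The multiplicity of $u_*$ is at most $\nu$.*

*(ii) For $0<h\le1$, the set $\{s\in[0,s_*]:\varphi(s)\le ch^\nu\}$ contains at most $N$ points whose mutual distances are at least $h$.*

**Proof.** Let $\rho=\delta/2$ and $E=\{s\in[0,s_*]:\varphi(s)\le\rho\}$. If $s\in E$, then $U(s)\in\mathcal N$ and $\sigma(U(s))=s+\varphi(s)$. By Lemma 2.3 (ii) and (iv), there is a holomorphic function $\varphi_s$ on the disc $|\zeta-s|<\rho$ such that $|\varphi_s|\le1$, and $\varphi_s=\varphi$ at the points of $[0,s_*]$ in this disc. Put
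$$q(s)=\max_{|\zeta-s|\le\rho/4}|\varphi_s(\zeta)|.$$
Hadamard's three circles theorem gives $|\varphi_s|\le q(s)^{1/2}$ on $|\zeta-s|\le\rho/2$.

Suppose that $q(s)\le\rho$, and let $s'=\max\{s-\rho/4,0\}$. Then $s'\in E$. The functions $\varphi_s$ and $\varphi_{s'}$ agree on a real interval, and hence on the intersection of their discs. Therefore $q(s')\le q(s)^{1/2}$.

Let $J=\lceil4/\rho\rceil$ and $\mu=\rho^{2^J}$. If $q(s)\le\mu$, this argument can be repeated $J$ times. As $s\le1$, it yields $0\in E$, which contradicts $\varphi(0)\ge\gamma^2>\rho$. Consequently,
$$q(s)>\mu\qquad\text{for every }s\in E.$$

Choose $\nu\ge1$ with $4^{-\nu}\le\mu$. The numbers $b_j=\rho^j|\varphi_s^{(j)}(s)|/j!$ satisfy $b_j\le1$ and $\sum b_j4^{-j}>\mu$. The terms with $j>\nu$ contribute at most $\mu/3$. So $b_j\ge\mu/2$ for some $j\le\nu$, depending on $s$. Taking $s=s_*$ proves (i).

By Cauchy's estimates, there is $\rho_1\in(0,\rho/2)$, depending only on $M$, such that for this $j$
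$$|\varphi^{(j)}|/j!\ge\mu/4\quad\text{on }[s,s+\rho_1]\cap[0,s_*].\tag{17}$$
Put $c=\mu/(8(\nu+1))$ and consider a family of points as in (ii). They belong to $E$. Let $s$ be one of them, and suppose that $j+1$ of them lie in $[s,s+\rho_1]$. The divided difference of $\varphi$ on these points has modulus at most $(j+1)ch^{\nu-j}\le\mu/8$. This contradicts (17) and the mean value theorem for divided differences. So every such interval contains at most $\nu$ points of the family, and (ii) holds with $N=\nu(1+\lceil1/\rho_1\rceil)$. □

**Theorem 2.2** *For every $M\ge4$ there are $k$, $r_0$ and $C$, depending only on $M$, such that the following statements hold for every space $X$ and every map $T$ satisfying (H1), (H2) and (H3).*

*(i) The iteration produces an increasing sequence of lower solutions which converges to the minimal solution $u_*$. The convergence is quadratic in the sense of (15).*

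*(ii) For $0<\varepsilon\le1/M$, there are at most $C\log_2\log_2(1/\varepsilon)$ indices $n$ with $\|F(\alpha_n)\|>\varepsilon$.*

*(iii) For $0<\varepsilon\le1/M$ and all $n\ge C\log_2\log_2(1/\varepsilon)$,*
$$u_\varepsilon\le\alpha_n\le u_*,$$
*where $u_\varepsilon$ is the minimal solution of $F(u)=\varepsilon e$.*

**Proof.** Take $\nu,N,c$ from Lemma 2.5, and put $k=2\nu+1$. Choose $r_0$ satisfying (7) and $5KAr_0\le c\gamma^\nu$. Assertion (i) follows from Theorem 2.1 and Lemma 2.5 (i).

Fix a level $j$, with radius $r=r_0^{2^j}$. To each success $n$ of this level we associate the point $\sigma(\alpha_{n+1})$ of $[0,s_*]$. By Lemma 2.4 (ii),
$$\varphi(\sigma(\alpha_{n+1}))\le5KAr^{2\nu+1}\le c\,(\gamma r^2)^\nu .$$
Between two successes of level $j$ there is a failure of level $j+1$. By Lemma 2.4 (i), the associated points therefore have mutual distances at least $\gamma r^2$. Lemma 2.5 (ii) shows that each level has at most $N$ successes during the entire iteration.

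The iteration starts at level zero. By (8), the number of failures of level $j\ge1$ is at most the number of successes of level $j-1$. So each positive level has at most $2N$ steps, and level zero has at most $N+C_2/r_0$.

If $\|F(\alpha_n)\|>\varepsilon$ and step $n$ has level $j\ge1$, then (10) gives $\varepsilon<r_0^{2^j}\le2^{-2^j}$. The number of indices in (ii) is thus at most
$$N+C_2/r_0+2N\log_2\log_2(1/\varepsilon).$$
As $\varepsilon\le1/4$, this proves (ii).

For $n$ as in (iii), assertion (ii) gives an index $i\le n$ with $F(\alpha_i)\le\varepsilon e$. By Lemma 2.1 (i), $u_\varepsilon\le\alpha_i\le\alpha_n\le u_*$. □

**Remark 1.** Suppose also that $F(\beta_0)\le-\gamma e$, and that (H2) and (H3) hold on $[\alpha_0-\gamma e,\beta_0]$. Applying Theorem 2.2 to $u\mapsto-T(-u)$, we obtain a decreasing sequence of upper solutions which converges to the maximal solution in $[\alpha_0,\beta_0]$, with the same estimates.

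**Remark 2.** Let $T$ be analytic near $[\alpha_0,\beta_0]\subset\mathbb R^d$, with a nonnegative irreducible Jacobian matrix. Suppose that $F(\beta_0)\le0$ and that $F(\alpha_0)$ has positive components. The $d$-th iterate of $(I+T)/2$ has the same minimal fixed point as $T$, and its Jacobian matrix has positive entries. By compactness, it satisfies (H1)–(H3) for large $M$, with $e=(1,\dots,1)$ and $\ell$ the arithmetic mean. So Theorem 2.2 gives quadratic convergence to the minimal solution of every such system.

**Remark 3.** The minimal solution can jump under arbitrarily small perturbations, and the constant in (15) is not claimed to be uniform. The error is nevertheless uniformly small for most right-hand sides.

For $0\le\lambda\le\gamma/2$, apply Theorem 2.2 to $T-\lambda e$, with $2M$ in place of $M$. For $\varepsilon\le\gamma/2$, after $O(\log\log(1/\varepsilon))$ steps the iterate lies in $[u_{\lambda+\varepsilon},u_\lambda]$. By (2), its distance to $u_\lambda$ is at most
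$$M^2\ell(u_\lambda-u_{\lambda+\varepsilon})+M\varepsilon .$$
The function $\lambda\mapsto\ell(u_\lambda)$ is nonincreasing, with oscillation at most $M$. So the integral of this bound over $\lambda$ is at most $2M^3\varepsilon$. The error is therefore at most $\sqrt\varepsilon$ outside a set of parameters $\lambda$ of measure at most $2M^3\sqrt\varepsilon$.

We turn to lower bounds. By an *$\varepsilon$-method of cost $n$* for a class of problems we mean a deterministic procedure of the following kind. It evaluates $F,F',\dots,F^{(k)}$ at no more than $n$ adaptively chosen points of $D$. For every problem in the class, it returns $a\in[\alpha_0,u_*]$ with $F(a)\le\varepsilon e$. The next proof adapts classical adversary arguments; compare [4].

**Theorem 2.3** *Let $X=\mathbb R$ and $k\ge3$, and let $M$ be large enough in terms of $k$. There is $c_k>0$ such that, for all small $\varepsilon$:*

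*(i) every $\varepsilon$-method for the class (H1), (H2), (H3)$_k$ has cost at least $c_k\varepsilon^{-1/k}$;*

*(ii) every $\varepsilon$-method for the class (H1), (H2), (H3) has cost at least $c_k\log\log(1/\varepsilon)$.*

**Proof.** (i) Let $\alpha_0=0$ and $\beta_0=3$. Fix a smooth nonincreasing function $F_0$ such that $|F_0'|\le1/4$, $F_0=0$ on $[1,2]$ and $F_0(0)>0>F_0(3)$. For large $M$ and small $\varepsilon$, the function $F=F_0+2\varepsilon$ belongs to the class, and the method must return a number greater than $2$.

Some open subinterval of $[1,2]$ of length $1/(n+1)$ contains no evaluation point. Subtract from $F$ a rescaled bump of height $2\varepsilon$ supported in this interval. If $\varepsilon(n+1)^k$ is below a constant depending only on $k$, the first $k$ derivatives of the bump are bounded by $1/4$. The new function then belongs to the class and gives the same output. But its minimal zero is less than $2$, a contradiction.

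(ii) Let $\alpha_0=-1$, $\beta_0=1$ and $F_0(s)=-s/2$. Given evaluation points $x_1,\dots,x_j\in D\subset[-2,2]$, put
$$\omega_j(s)=\prod_{i\le j}\Big(\frac{s-x_i}{10}\Big)^{k+1},\qquad\omega_0=1.$$
The evaluation at $x_{j+1}$ is answered by one of the functions $F_{j+1}=F_j\pm\omega_j/8$. Both agree with the earlier answers.

On the complex disc $|s|\le3$ we have $|\omega_j|\le2^{-j}$, and so $|F_j-F_0|\le1/4$. By Cauchy's estimates, every $F_j$ belongs to the class, and on $[-2,2]$ we have $-3/4\le F_j'\le-1/4$ and $|\omega_j'|\le1$.

Let $y_j$ be the zero of $F_j$ in $D$, and $\pi_j=|\omega_j(y_j)|$. The zeros of $F_j\pm\omega_j/8$ lie on opposite sides of $y_j$, at distances between $\pi_j/6$ and $\pi_j/2$. Choose the sign so that $|y_{j+1}-x_{j+1}|\ge\pi_j/6$. Then
$$\pi_{j+1}\ge\frac{\pi_j}2\Big(\frac{\pi_j}{60}\Big)^{k+1}\ge\Big(\frac{\pi_j}{60}\Big)^{k+2}.$$
Since $\pi_0=1$, induction gives $\pi_n\ge60^{\,2-2(k+2)^n}$.

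After $n$ evaluations, the functions $F_n\pm\omega_n/8$ lead to the same output $a$. Their zeros are at least $\pi_n/3$ apart, and $a$ lies below both. So one of these functions is at least $\pi_n/12$ at $a$. Hence $\varepsilon\ge60^{-2(k+2)^n}$, which proves (ii). □

Finally, let $\Omega\subset\mathbb R^d$ be a bounded connected open set with smooth boundary, and consider
$$-\Delta u=f(x,u)\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega.\tag{18}$$
Let $\lambda_1$ be the first Dirichlet eigenvalue, and $e$ the positive eigenfunction with $\max e=1$. Solutions are understood in $W^{2,p}(\Omega)$ with $p=d+1$.

**Corollary 2.1** *Let $\alpha\le\beta$ in $C^2(\overline\Omega)$ be a lower and an upper solution of (18), and let $B\ge1$ be such that $|\alpha|,|\beta|\le B$. Suppose that $f$ is measurable in $x$ and smooth in $s$, and that*
$$|\partial_s^jf(x,s)|\le j!\,B^{j+1}\quad\text{for } j\ge0,\quad \alpha(x)-1/B\le s\le\beta(x)+1/B,$$
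$$\int_\Omega\big(f(x,\alpha)-\lambda_1\alpha\big)e\,dx\ge1/B.\tag{19}$$
*Then there is an increasing sequence $(v_n)$ of lower solutions which converges quadratically, in the norm $\|u/e\|_\infty$, to the minimal solution of (18) between $\alpha$ and $\beta$. Each step requires at most $C$ linear Dirichlet problems, possibly with a rank-one term. For $0<\varepsilon\le1/4$, all but $C\log_2\log_2(1/\varepsilon)$ of the $v_n$ satisfy*
$$0\le\Delta v_n+f(x,v_n)\le\varepsilon .$$
*The constant $C$ depends only on $\Omega$ and $B$. Condition (19) holds for large $B$ whenever $\alpha$ is not itself a solution.*

**Proof.** Take $X=\{u:u/e\in L^\infty(\Omega)\}$ and $\ell(u)=\int ue\big/\int e^2$. Put $\omega=B^2+1$ and $g(x,s)=f(x,s)+\omega s$, so that $1\le\partial_sg\le2\omega$. Let $G$ be the inverse of $-\Delta+\omega$ with Dirichlet conditions, and define
$$T(u)=Gg(\cdot,u),\qquad\alpha_0=T(\alpha),\qquad\beta_0=T(\beta).$$
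By the maximum principle, $\alpha\le\alpha_0\le\beta_0\le\beta$ and $F(\beta_0)\le0$. Every solution between $\alpha$ and $\beta$ lies in $[\alpha_0,\beta_0]$.

We use two classical estimates, with positive constants depending only on $\Omega$ and $B$:
$$\|Gh\|\le C'\|h\|_{L^p},\qquad Gh\ge c'\ell(h)\,e\quad\text{for }h\ge0.\tag{20}$$
The first follows from the $W^{2,p}$ estimate, the embedding of $W^{2,p}$ in $C^1(\overline\Omega)$, and Hopf's lemma [9]. For the second, the Dirichlet heat kernel at time one is bounded below by a positive multiple of $e(x)e(y)$ [6]. It then suffices to keep the times $t\ge1$ in $G=\int_0^\infty\exp(t(\Delta-\omega))\,dt$.

For $0\le w\in X$ we have $Gw\le T'(u)w\le2\omega Gw$ and $\int w^p\le\|w\|^{p-1}\int we$. Together with (20) and Young's inequality, this gives (H2). The first estimate in (20) also gives (H3) and a bound for $\|\beta_0-\alpha_0\|$. Furthermore,
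$$F(\alpha_0)\ge G(\alpha_0-\alpha)\ge c'\ell(\alpha_0-\alpha)e,\qquad(\lambda_1+\omega)\int(\alpha_0-\alpha)e=\int\big(f(x,\alpha)-\lambda_1\alpha\big)e .$$
So the integral in (19) is positive unless $\alpha=T(\alpha)$, and (19) gives (H1). All hypotheses therefore hold with a constant $M=M(\Omega,B)>B$.

Let $(\alpha_n)$ be the sequence of Theorem 2.2, and put $v_n=T(\alpha_n)$. An equation $\Gamma(a)z=Gh$ is the linear Dirichlet problem
$$-\Delta z-\partial_sf(x,a)z+\gamma(\lambda_1+\omega)\,\ell(z)\,e=h.$$
The sequence $(v_n)$ is increasing, $\alpha_n\le v_n\le u_*$, and
$$0\le\Delta v_n+f(x,v_n)=g(x,v_n)-g(x,\alpha_n)\le2\omega\|F(\alpha_n)\| .$$
So the bound on the residuals follows from Theorem 2.2 (ii).

It remains to transfer (15) to $v_n$. Put $w=u_*-\alpha_n$. By (9), for large $n$ we have $w\ge F(\alpha_n)\ge\frac13\|F(\alpha_n)\|e$, so (2) gives $\|w\|\le(M^2+3M)\ell(w)$. By (H2) and (H3),
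$$\gamma\,\ell(w)\le\|u_*-v_n\|\le M\|w\|.$$
The errors of $v_n$ and $\alpha_n$ are thus comparable, and the convergence of $(v_n)$ is quadratic. □

For example, the corollary applies to the combustion equation $-\Delta u=\lambda\exp(u/(1+\kappa u))$, with $\alpha=0$ and $\beta$ the solution of $-\Delta\beta=\lambda\exp(1/\kappa)$ which vanishes on $\partial\Omega$. One constant $C$ serves for all $(\lambda,\kappa)$ in a compact subset of $(0,\infty)^2$, including the values at which the minimal solution is degenerate or jumps.
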